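\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand\K{\mathbf K}\newcommand\Kf{\mathbf{Kf}}\newcommand\KM{\mathbf{KM}}
\newcommand\M{\mathbf M}\newcommand\I{\mathbf I}\newcommand\E{\mathbf E}
\newcommand\F{\mathbb F}\newcommand\ch{\mathcal H}
\newcommand\cC{\mathcal C}\newcommand\cF{\mathcal F}\newcommand\cG{\mathcal G}
\newcommand\cQ{\mathcal Q}\newcommand\cY{\mathcal Y}\newcommand\cZ{\mathcal Z}
\newcommand\pos{\operatorname{pos}}\newcommand\val{\operatorname{val}}

\begin{document}
\title{A Quadratic Coding Theorem for Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose a universal randomized program fits a sample of $n$ points, with inputs of length at most $L$, with probability $2^{-k}$. We prove that some partial computable function of complexity $O(k^2\log n+k\log L)$ fits the sample, with no term for information about the halting sequence. The exponent $2$ is optimal. There are samples with $n$ binary labels and quasipolynomially long inputs for which $k=O(\sqrt{n\log n})$, while every consistent function has complexity at least $n-o(n)$.
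\end{abstract}

\section{Introduction}
Regression asks for a function that passes through given points $S=\{(x_i,y_i)\}_{i=1}^n$. Algorithmic information theory offers two ways to proceed. Occam's razor takes the simplest consistent function, whose complexity controls how well it generalizes \cite{BEHW}. Solomonoff's method keeps all consistent functions, weighted by a universal prior \cite{Sol64}. Let $\Kf(S)$ be the least complexity of a partial computable function consistent with $S$. Let $\KM(S)$ be the negative logarithm of the probability that a universal randomized program computes a function consistent with $S$. Precise definitions are in Section~\ref{sec:conv}. Epstein \cite{Eps23} proved the following bound, in which $\I(S;\ch)$ is the information that $S$ shares with the halting sequence.

\medskip\noindent\textbf{Theorem} (Epstein)\textbf{.} \textit{Some total function $f$ consistent with $S$ has $\K(f)\le\sum_i\K(y_i|x_i)+\I(S;\ch)$, up to a term logarithmic in the right side.}\medskip

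The sum is the cost of one particular random function, which guesses each label independently. The universal prior also exploits dependence between labels, so $\KM(S)$ can be much smaller. The general question is whether a probable sample must have a simple explanation. Epstein and Levin \cite{EL,Lev16} asked this for finite sets of strings, and answered yes up to the set's information about $\ch$; see also \cite{Eps19}. For sets, nothing similar holds without that term: the incompressible strings of a given length form a probable set with no simple member. We show that for samples a bound does hold without it, and that the correct relation is quadratic.

\medskip\noindent\textbf{Theorem.} \textit{Let $S$ have $n\ge2$ points with inputs of length at most $L\ge2$, and let $k=\lceil\KM(S)\rceil+1$. Then $\Kf(S)=O(k^2\log n+k\log L)$.}

\medskip\noindent\textbf{Theorem.} \textit{For all large $n$ there is a sample $S$ of $n$ points, with binary labels and inputs of length $2^{O(\log^5n)}$, such that $\KM(S)=O(\sqrt{n\log n})$ and $\Kf(S)\ge n-O(\sqrt{n\log n})$.}\medskip

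On the samples of the second theorem, the first is tight within a factor $O(\log^2n)$. No program does appreciably better on them than storing the labels, although Bayesian prediction with the universal prior makes only $O(\sqrt{n\log n})$ mistakes. Prediction with the shortest consistent program makes $\Omega(n)$ mistakes in expectation on random draws from such a sample (Corollary~\ref{cor}). These samples are built from halting information, and we make no claim that a simple computable source produces them.

The first theorem needs partial functions. There is a single pair with $\K(y|x)=O(\log L)$ for which every consistent total function has complexity at least $L-O(1)$ \cite{MMSV}. It also needs the dependence on $L$. Two points with binary labels can have $\Kf(S)\ge\log L-O(1)$, by an argument of Razborov given in \cite{MS}.

Other known relations between complexity and probability are at most linear. For strings the two agree up to an additive constant. For prefixes of sequences the gap is unbounded \cite{Gacs,Day}, but at most logarithmic in the length. For enumerable sets they agree within a constant factor \cite{Sol77,SVZ}.

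Our proofs use several earlier ideas. The upper bound combines the boosting form of the regularity lemma \cite{TTV} with Newman's sampling argument \cite{New}. As in \cite{Eps23}, an object that is enumerated late knows the leading bits of a halting count. The lower bound uses probabilistically checkable proofs. Its queries follow Chan's direct sum of pairwise independent tests \cite{Chan}, with folded and noisy long codes \cite{BGS,Has}. The main new steps are to chain such tests through successive amounts of halting information, and to obtain exponentially small soundness error from games whose value is only polynomially small.

\section{Conventions}\label{sec:conv}
We write $\log$ for the binary logarithm, $\|x\|$ for the length of a string, and $[A]$ for the indicator of a statement. Let $U$ be an optimal prefix machine, and let $f_P$ be the partial computable function with index $U(P)$, empty if $U(P)$ is undefined. Then $\K(f)=\min\{\|P\|:f_P=f\}$. A \emph{sample} is a finite set of pairs of strings with distinct inputs $x_i$, and
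$$\Kf(S)=\min\{\K(f):f(x_i)=y_i\text{ for all }i\}.$$
Let $\lambda$ be the uniform measure on $\{0,1\}^\infty$. A clopen set is given as a finite union of cylinders. Let $V$ be the oracle machine such that $V^{0^e1\alpha}$ simulates the $e$th oracle machine with oracle $\alpha$. Put
$$\M(S)=\lambda\{\alpha:V^\alpha(x_i)=y_i\text{ for all }i\},\qquad\KM(S)=-\log\M(S).$$
Reading one program from the oracle gives $\KM(S)\le\Kf(S)+O(1)$. Reading an independent program for each input gives $\KM(S)\le\sum_i\K(y_i|x_i)+O(1)$.

In a \emph{projection game}, a referee draws an edge $(A,B,\pi)$ from a finite distribution. One prover receives the \emph{small question} $A$ and answers $u\in\Sigma$. The other receives the \emph{large question} $B$ and answers $w\in\Sigma_B$. They win if $\pi(w)=u$, where $\pi:\Sigma_B\to\Sigma$ may be partial. The value of the game is the best winning probability. We use four published results.

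\begin{lmm}[\cite{MS}]\label{lmm:ms}
A sample of $n\ge1$ points with binary labels and inputs of length $L$ has $\Kf(S)\le n+O(\log(2nL))$.
\end{lmm}

\begin{lmm}[Assignment testers \cite{BGHSV,Din}]\label{lmm:pcp}
There are $\epsilon_0>0$ and a polynomial time algorithm that turns a circuit with $r$ inputs into a 3-CNF in the input variables and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input is at distance at least $r/4$ from all accepted inputs, then each of its extensions violates at least an $\epsilon_0$ fraction of the clauses.
\end{lmm}

\begin{lmm}[Parallel repetition {\cite[Corollaries 1.2, 1.3]{DS}}]\label{lmm:rep}
If a projection game has value at most $\beta\le 1$, then its $l$-fold repetition has value at most $\min\{(1-(1-\beta)^2/16)^l,\,(4\beta)^{l/4}\}$.
\end{lmm}

\begin{lmm}[Low degree test \cite{RS,MR}]\label{lmm:ldt}
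There is a constant $c_0$ such that the following holds for $m\ge3$, $0<\rho<1/2$ and a prime field $\F$ with $|\F|\ge(m/\rho)^{c_0}$. Let $z:\F^m\to\F$, and let a polynomial of degree at most $m$ be given on each affine plane. Then there is a list of at most $4/\rho$ polynomials on $\F^m$ of degree at most $m$ with this property. For a uniform plane and a uniform point $x$ on it, the probability that the plane's polynomial agrees with $z$ at $x$, while no listed polynomial does, is at most $\rho$.
\end{lmm}

\section{Results}
\subsection{The upper bound}
We would like to name a few oracles that fit the sample and let them vote. A short list of oracles, fixed at some time, may be atypical for computations that halt later. The next lemma replaces those later computations by approximations from a family that is known in advance.

Fix $T$. A \emph{rule} is an algorithm that reads a sequence of at most $T$ disjoint clopen sets $\Delta_1,\Delta_2,\dots$ and gives each $\Delta_t$ a nonnegative rational weight, depending only on $\Delta_1,\dots,\Delta_t$.

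\begin{lmm}\label{lmm:rule}
Let $\cC$ be a finite nonempty family of clopen sets of measure at least $2^{-k}$, with $k\ge1$, and let $n\ge2$. From $\cC,k,T,n$ one can compute a list of rules, indexed by
$$O(k\log n+\log T+\log\log(4|\cC|))$$
bits, with the following property. Take any $E\in\cC$ and any $n$ sequences whose sets are marked right or wrong. Suppose that in each sequence the wrong sets cover at most $1/20$ of the measure of $E$. Then one listed rule satisfies, for all $n$ sequences:
\begin{enumerate}
\item[(a)] the wrong sets have total weight less than $1/4$;
\item[(b)] if the right sets cover at least $19/20$ of the measure of $E$, their total weight exceeds $1/4$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $\zeta=2^{-k}/(20T)$. Given a sequence, we define step functions $d_t\ge0$ with $g_t=d_1+\dots+d_t\le1$ and $g_0=0$. Put $\varphi_t=1_{\Delta_t}(1-g_{t-1})$ and start with $d=0$. While some $C\in\cC$ and some sign satisfy $\pm\int_C(\varphi_t-d)\,d\lambda>\zeta$, take the first such pair and replace $d$ by $d\pm\zeta1_C$, truncated pointwise to $[0,1-g_{t-1}]$. Each step lowers $\int(\varphi_t-d)^2d\lambda$ by at least $\zeta^2$, so there are at most $\zeta^{-2}$ steps. The final function $d_t$ satisfies
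\begin{equation}\label{eq:reg}
\Big|\int_C(\varphi_t-d_t)\,d\lambda\Big|\le\zeta\qquad\text{for all }C\in\cC.
\end{equation}
The functions $d_t$ are determined by the record of chosen sets and signs. Hence, whatever the sequence, every sum of some of the $d_t$ belongs to one computable family $\cG$ of $[0,1]$-valued step functions, with $|\cG|\le2^T(2|\cC|+1)^{T/\zeta^2}$.

Let $g^-$ and $g^+$ be the sums of $d_t$ over the wrong and the right sets, and let $\bar g^\pm$ be their averages on $E$. By \eqref{eq:reg}, $\bar g^-\le1/20+2^kT\zeta=0.1$. In case (b), the inequality $1-g_{t-1}\ge1-g^--g^+$ gives
$$\bar g^+\ge19/20-\bar g^--\bar g^+-1/20,$$
so $\bar g^+\ge0.4$.

Let $m=\lceil50\ln(8n)\rceil$. A tuple $(\alpha_1,\dots,\alpha_m)$ defines the rule that gives $\Delta_t$ the weight $\frac1m\sum_ld_t(\alpha_l)$. Fix $E\in\cC$ and $2n$ members of $\cG$. A random tuple lies in $E^m$ with probability at least $2^{-km}$. Given this, by Hoeffding's inequality, it estimates all $2n$ averages on $E$ within $0.1$ with probability at least $1/2$. So some list of $\lceil2^{km+1}(1+\ln(|\cC||\cG|^{2n}))\rceil$ tuples contains an accurate tuple for every such choice. Only finitely many bits of each $\alpha_l$ matter, so the list can be found by search. A tuple that is accurate for the functions $g^\pm$ of the $n$ sequences satisfies (a) and (b).
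\end{proof}

\begin{thr}\label{thr:up}
Let $S$ have $n\ge2$ points with inputs of length at most $L\ge2$, and let $k=\lceil\KM(S)\rceil+1$. Then $\Kf(S)=O(k^2\log n+k\log L)$.
\end{thr}
\begin{proof}
\emph{Pieces.} Let $T=n2^k$. Enumerate the open sets $A_{x,y}=\{\alpha:V^\alpha(x)=y\}$ for all $y$ and $\|x\|\le L$. Whenever the enumerated but unused part of $A_{x,y}$ has measure at least $1/T$, declare it a \emph{piece} of $x$ with label $y$. The pieces of one input are disjoint, so there are at most $T$ of them. The part of $A_{x,y}$ that is never used has measure at most $1/T$. Number all pieces $0,\dots,N-1$ in order of appearance, and let $H=\lceil\log(N+1)\rceil$. Note that $N\le2^{L+1}T$.

A piece of $x_i$ is right if its label is $y_i$, and wrong otherwise. For $0\le t\le N$, let $E_{t,i}$ be the union of the right pieces of $x_i$ if all of them are numbered below $t$. Otherwise let it be the complement of the union of the wrong pieces of $x_i$ numbered below $t$. The sets $E_t=\bigcap_iE_{t,i}$ decrease with $t$, and
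$$\lambda(E_N)\ge\M(S)-n/T\ge2^{-k}.$$
Let $\cC_t$ consist of the sets of measure at least $2^{-k}$ that are intersections of $n$ sets, each a union of at most $T$ pieces numbered below $t$ or the complement of such a union. Then $E_t\in\cC_t$ and $\log|\cC_t|\le n(1+TH)$. The family $\cC_t$ is computable from $t,n,k,L$.

\emph{Epochs.} Write $N=2^{e_1}+\dots+2^{e_l}$ with $e_1>\dots>e_l$, and let $N_j$ be the sum of the first $j$ terms. For $t<N$,
\begin{equation}\label{eq:prefix}
t\ge N_{j-1}\iff\lfloor t/2^{e_j+1}\rfloor=\lfloor N/2^{e_j+1}\rfloor.
\end{equation}
When this holds, $N_j=2^{e_j+1}\lfloor t/2^{e_j+1}\rfloor+2^{e_j}$ is computable from $t$ and $e_j$.

Put $j_1=1$, and let $j_{b+1}$ be the least $j$ with $\lambda(E_{N_j})<\frac{19}{20}\lambda(E_{N_{j_b}})$. If there is none, put $j_{b+1}=l+1$ and stop. This takes $O(k)$ steps. Epoch $b$ consists of the numbers $t$ with $N_{j_b-1}\le t<\tau_b$, where $\tau_b=N_{j_{b+1}-1}$.

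The set $E_{\tau_b}$ covers at least $19/20$ of $E_{N_{j_b}}$. It avoids the wrong pieces of $x_i$ numbered below $\tau_b$. It is covered by the right pieces of $x_i$ if all of them are numbered below $\tau_b$. So Lemma~\ref{lmm:rule} applies to $\cC_{N_{j_b}}$, the set $E_{N_{j_b}}$, and the $n$ sequences of pieces numbered below $\tau_b$. It gives a rule for epoch $b$.

The inputs $x_i$ have at most $nT$ pieces in all. For their numbers $t$, the two sides of the equation in \eqref{eq:prefix} have at most $nTH$ nonzero differences, each below $2^H$. One of the first $nTH^2+1$ primes divides none of these differences. Call it $p$.

\emph{The program.} It contains $n,k,L,p$ and, for each epoch $b$, three items: the exponent $e_{j_b}$, the residue of $\lfloor N/2^{e_{j_b}+1}\rfloor$ modulo $p$, and the index of the rule. This takes $O(k\log n+\log L)$ bits per epoch.

On input $x$ it enumerates pieces. When a piece of $x$ appears, with number $t$, it finds the epoch $b$ by testing \eqref{eq:prefix} modulo $p$. It computes $N_{j_b}$, runs a copy of the enumeration until that many pieces have appeared, and recovers the rule. It applies the rule to the pieces of $x$ numbered at most $t$. If some label has total weight above $1/4$, it outputs that label. Otherwise it waits for the next piece of $x$.

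On input $x_i$ every epoch is identified correctly. By (a), no wrong label is output. By (b), $y_i$ is output at the last right piece, if not before.
\end{proof}

\subsection{Two inequalities on the cube}
The remaining lemmas serve the lower bound, and we reuse the letters of the last subsection. For a function $G$ on $\F_2^d$, write $\nabla_wG(\xi)=G(\xi)-G(\xi+e_w)$ and $|\nabla G|^2=\sum_w(\nabla_wG)^2$. Call $G$ \emph{odd in $w$} if $G(\xi+e_w)=-G(\xi)$. If $g$ is odd in $w$ and $\psi>0$, then pairing $\xi$ with $\xi+e_w$ gives, under the uniform measure,
\begin{equation}\label{eq:pair}
|\E[\psi g]|=|\E[(\nabla_w\psi)_+\,g]|\le\E\big[\psi\,|\nabla_w\ln\psi|\,|g|\big].
\end{equation}
The next two lemmas use standard semigroup arguments; compare Talagrand's gradient inequalities \cite{Tal}.

\begin{lmm}\label{lmm:cube}
Let $G:\F_2^d\to[-1,1]$. For $0\le\eta\le1/2$ let $G_\eta(\xi)=\E\,G(\xi+y)$, where the bits of $y$ are independent and equal $1$ with probability $\eta$.
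\begin{enumerate}
\item[(a)] If $\eta>0$, then $|\nabla G_\eta|^2\le1/\eta$ everywhere.
\item[(b)] $G-\E G=\sum_wg_w$, where $g_w$ is odd in $w$ and $\sum_wg_w^2\le5/2$ everywhere.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $\delta_w^\eta(\xi)=\E[G(\xi+y)\mid y_w=0]-\E[G(\xi+y)\mid y_w=1]$, which is odd in $w$. Bessel's inequality for the orthogonal variables $y_w-\eta$ gives $\sum_w(\delta^\eta_w)^2\le1/(\eta(1-\eta))$. Since $\nabla_wG_\eta=(1-2\eta)\delta^\eta_w$, part (a) follows. Also $\frac{d}{d\eta}G_\eta=-\sum_w\delta^\eta_w$, so we can take $g_w=\int_0^{1/2}\delta_w^\eta\,d\eta$. The vector $(g_w)$ has norm at most $\int_0^{1/2}(\eta(1-\eta))^{-1/2}d\eta=\pi/2<\sqrt{5/2}$.
\end{proof}

\begin{lmm}\label{lmm:tilt}
Let $\Phi$ map $\F_2^d$ into an interval of length $M\ge1$, and let $\psi=e^\Phi/\E e^\Phi$. Then
$$\ln\E e^\Phi-\E\Phi\le2M\min\big\{\E[\psi|\nabla\Phi|],\ \E[\psi|\nabla\Phi|^2]\big\}.$$
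\end{lmm}
\begin{proof}
The left side is $-\E\ln\psi$. Since $\E[\psi\ln\psi]\ge0$, it is at most $\E[\psi(\Phi-\E\Phi)]$. By Lemma~\ref{lmm:cube}(b), $\Phi-\E\Phi=\sum_wg_w$ with $g_w$ odd in $w$ and $\sum_wg_w^2\le M^2$. The first bound follows from \eqref{eq:pair} and Cauchy--Schwarz.

For the second, note that $\psi-1-\ln\psi\le5M(\sqrt\psi-1)^2$. For $\psi\ge1/4$ this follows from $-\ln\psi\le2(\psi^{-1/2}-1)$, and for $\psi<1/4$ it follows from $\psi\ge e^{-M}$. By the Poincar\'e inequality on the cube,
$$\E(\sqrt\psi-1)^2\le2\operatorname{Var}\sqrt\psi\le\sum_w\E(\nabla_w\sqrt\psi)_+^2\le\tfrac14\E[\psi|\nabla\Phi|^2].\qedhere$$
\end{proof}

\subsection{Games that exclude a list}
From now on $n$ is large, $r=2^m$ lies in $[n^3,2n^3)$, and $\beta=n^{-1100}$. We view $\omega\in\{0,1\}^r$ as a function on $\{0,1\}^m$, and write $\hat\omega$ for its multilinear extension to $X=\F^m$. The next lemma is a kind of decodable PCP \cite{DH}, built with the usual technique of curves \cite{ALMSS}.

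\begin{lmm}\label{lmm:game}
From $n$ one can compute a prime field $\F$, with $1/\beta\le|\F|\le n^{O(1)}$, such that the following holds. From any set $\cZ$ of at most $2^{2n^2}$ functions $X\to\F$, one can compute a set $\Omega\subseteq\{0,1\}^r$ of density at least $1-2^{-n}$ and a projection game with rational probabilities and total maps $\pi$, such that:
\begin{enumerate}
\item[(a)] Questions have length $n^{O(1)}$ and answer sets have size $2^{O(\log^5n)}$. Each small question has a \emph{position} $\pos A$, uniformly distributed in $X$. Each small answer has a \emph{value} $\val u\in\F$.
\item[(b)] From $\omega\in\Omega$ one can compute \emph{honest answers} to all questions. They always win and satisfy $\val u=\hat\omega(\pos A)$.
\item[(c)] For each $z\in\cZ$, no provers can win with $\val u=z(\pos A)$ with probability above $\beta$.
\end{enumerate}
\end{lmm}
\begin{proof}
Let $\rho=\beta/6$. Choose $R=O(\log n)$ with $(1-\epsilon_0^2/144)^R\le\rho^3/4$, and let $|\F|$ be a sufficiently large polynomial in $n$.

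Let $\cQ(z)$ be the set of polynomials of degree at most $m$ that agree with $z$ on at least a $\rho^2$ fraction of $X$. Two of them agree on at most an $m/|\F|$ fraction, so $|\cQ(z)|\le2/\rho^2$ by inclusion--exclusion. For a polynomial $Q$ let $\omega_Q(x)=[Q(x)=1]$ on $\{0,1\}^m$. Let $\Omega$ consist of the words at distance at least $r/4$ from all $\omega_Q$ with $Q\in\cQ(z)$ and $z\in\cZ$. Its complement has density at most $2|\cZ|\rho^{-2}e^{-r/8}\le2^{-n}$. Apply Lemma~\ref{lmm:pcp} to a circuit of size $2^{O(r)}$ for $\Omega$.

The large question consists of $R$ independent random clauses, a uniform $\theta_0\in X$, and a uniform linearly independent pair $\theta_1,\theta_2\in X$. Number the variable slots of the clauses $1,\dots,3R$. Let $\Gamma:\F\to X$ be the curve of degree at most $3R$ such that $\Gamma(0)=\theta_0$ and $\Gamma(i)\in\{0,1\}^m$ is the index of the input variable in slot $i$. If that variable is auxiliary, take $\Gamma(i)=0$. Put
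$$\Theta(\tau,\alpha_1,\alpha_2)=\Gamma(\tau)+\alpha_1\theta_1+\alpha_2\theta_2.$$
A large answer consists of bits for the slots that satisfy every clause, and a polynomial $g(\tau,\alpha_1,\alpha_2)$. It has degree at most $3Rm$ in $\tau$ and total degree at most $m$ in $(\alpha_1,\alpha_2)$. Whenever slot $i$ holds an input variable, $g(i,0,0)$ must equal its bit.

The referee picks one random slot of each clause, and uniform $\tau\in\F\setminus\{1,\dots,3R\}$ and $\alpha_1,\alpha_2\in\F$. The small question consists of the $R$ chosen variables and the position $x=\Theta(\tau,\alpha_1,\alpha_2)$. A small answer consists of $R$ bits and a value. The map $\pi$ returns the bits of the chosen slots and $g(\tau,\alpha_1,\alpha_2)$. With the other choices fixed, $\theta_0\mapsto x$ is a bijection. The polynomial $g$ has $O(\log^4n)$ coefficients. This gives (a). A satisfying extension of $\omega$ and $g=\hat\omega\circ\Theta$ give (b).

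For (c), fix the provers. A win with value $z(x)$ falls into one of three cases.

First, no $Q\in\cQ(z)$ has $Q(x)=z(x)$. The plane $\Theta(\tau,\cdot,\cdot)$ is uniform, and $x$ is uniform on it given the large question and $\tau$. On each plane, replace $g(\tau,\cdot,\cdot)$ by the polynomial that makes this case most likely, and apply Lemma~\ref{lmm:ldt}. Listed polynomials outside $\cQ(z)$ account for probability at most $(4/\rho)\rho^2$. So this case has probability at most $5\rho$.

Second, some $Q\in\cQ(z)$ has $Q(x)=z(x)$ but $g\ne Q\circ\Theta$. By the Schwartz--Zippel lemma this has probability at most $|\cQ(z)|(3R+1)m/(|\F|-3R)\le\rho/2$.

Third, $g=Q\circ\Theta$ for some $Q\in\cQ(z)$. Fix $Q$. Then the provers win the $R$-fold repetition of the clause versus variable game in which input variables must follow $\omega_Q$. That game has value at most $1-\epsilon_0/3$. The extra data can be simulated with shared randomness: $(x,\tau,\alpha_1,\alpha_2,\theta_1,\theta_2)$ is independent of the clauses and slots, and together with the clauses it determines $\theta_0$. By Lemma~\ref{lmm:rep}, this case has total probability at most $|\cQ(z)|\rho^3/4\le\rho/2$.
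\end{proof}

\subsection{The lower bound}
The sample is built in stages. Each stage asks for the same hash bits of a word $\omega$, masked by a proof that $\omega$ avoids all words that short programs used in earlier stages. One random $\omega$ serves every stage, whereas a deterministic program must pay for the hash bits again in each.

Let $J=\F_2^\ell$, with $\sqrt{n\log n}\le|J|<2\sqrt{n\log n}$, and fix an order on $J$. The \emph{players} are the first $n$ pairs $(t,j)$ in lexicographic order, where $t\ge1$ is the \emph{stage} and $j\in J$. Each player contributes one point. Put
$$N=|X|=2^{O(\log^2n)},\qquad s=nN,\qquad\eta=1/(n^4N),\qquad\gamma=n^{-260}.$$
Stage $t$ uses the game $\cG_t$ and set $\Omega_t$ that Lemma~\ref{lmm:game} gives for a set $\cZ_t$. This set is defined below from the earlier stages.

\paragraph{The experiment.}
All of the following choices are independent.
\begin{enumerate}
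\item For each $j\in J$, draw a uniform function $h_j:X\times\F\to\F_2$.
\item For each stage $t$ and each $j\in J$, draw $s$ independent edges of $\cG_t$, conditioned on their positions covering $X$. The condition has probability at least $1-Ne^{-n}\ge1/2$. These edges are the \emph{blocks} of \emph{group} $j$ in stage $t$. The first block of the group with position $x$ is the \emph{leading block} of $x$.
\item For each block $(A,B,\pi)$, draw uniform functions $p:\Sigma\to\F_2$ and $q:\Sigma_B\to J$.
\end{enumerate}
The \emph{query} $\xi_{t,i}$ of player $(t,i)$ contains a question and a table for each block of stage $t$:
\begin{align*}
\text{in group }i:&\quad A\ \text{ and }\ u\mapsto p(u)+[\text{the block is leading}]\,h_i(\pos A,\val u),\\
\text{in group }j\ne i:&\quad B\ \text{ and }\ w\mapsto p(\pi(w))+\langle i+j,q(w)\rangle.
\end{align*}
A \emph{move} for this player either flips one entry of one table, or flips all entries with a given value in one table of group $i$. The noisy query $\tilde\xi_{t,i}$ results from applying each move independently with probability $\eta$.

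To \emph{normalize} a query $\xi$, add the first entry of each table to all entries of that table. Let $\chi(\xi)\in\F_2$ be the sum of those first entries. The \emph{input} $\langle\xi\rangle$ of a query of stage $t$ encodes $n$, the player, the normalized query, and counters $c_1,\dots,c_{t-1}$. Here $c_t$ is the number of pairs $(P,\langle\xi\rangle)$ such that $\|P\|\le n$, $\xi$ is a possible noisy query of stage $t$, and $f_P(\langle\xi\rangle)$ is defined. Queries, and hence counters, have length $2^{O(\log^5n)}$. We pad all inputs to a common length $L=2^{O(\log^5n)}$.

Fix a program $P$ with $\|P\|\le n$, and a number $\varepsilon_a\in\{-1,0,1\}$ for each player $a$. Let $F(\xi)=(-1)^{f_P(\langle\xi\rangle)+\chi(\xi)}$ if $f_P(\langle\xi\rangle)$ is a bit, and $F(\xi)=0$ otherwise. Averaging over the noise, define
$$\phi_a(\xi)=\varepsilon_a\,\E F(\tilde\xi),\qquad W_a=1+(1-1/n)\,\phi_a(\xi_a)\in[1/n,2].$$
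Flipping a whole table negates $\phi_a$. Lemma~\ref{lmm:cube}(a), applied to $F$ as a function of the set of moves made, gives at every $\xi$
\begin{equation}\label{eq:inf}
\sum_{\text{moves }\kappa}(\nabla_\kappa\phi_a(\xi))^2\le1/\eta,
\end{equation}
where $\nabla_\kappa$ is the difference along the move $\kappa$.

\paragraph{The set $\cZ_t$.}
The \emph{past} of stage $t$ consists of all $h_i$ and the choices in items 2 and 3 for the earlier stages. Fix $P$, $\varepsilon$ and $j$. For $x\in X$ and $\sigma\in\F$ put
$$O_{x,\sigma}=\sum_{t'<t}(\nabla_\kappa\phi_{t',j}(\xi_{t',j}))^2,$$
where $\kappa$ flips the entries of value $\sigma$ in the leading block of $x$ in group $j$ of stage $t'$. Let $\bar O_{x,\sigma}$ be the mean of $O_{x,\sigma}$ when $h_j(x,\cdot)$ is redrawn with probability proportional to $\prod_{t'<t}W_{t',j}$, the rest of the past being fixed. Let
$$\Lambda_x=\{\sigma:\bar O_{x,\sigma}\ge n^{-34}\}.$$
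Define a random function $z$ by drawing the past, and then drawing each $z(x)$ independently and uniformly from $\Lambda_x$. If $\Lambda_x$ is empty, put $z(x)=0$.

Say that $z$ is \emph{close} to $v:X\to\F\cup\{*\}$ if they agree on at least $\gamma N$ points. Call $v$ \emph{heavy} if $z$ is close to it with probability at least $2^{-n^2}$. By independent sampling and a union bound, some set of at most $\lceil2^{n^2}(1+N\ln(|\F|+1))\rceil$ functions contains a function close to each heavy $v$. Take the first such set, and let $\cZ_t$ be the union of these sets over all $P,\varepsilon,j$. Then $|\cZ_t|\le2^{2n^2}$.

Given the counters, one can wait until every halting computation on the inputs of the earlier stages has halted. So by induction $\cG_t$ and $\Omega_t$ are computable from $n,c_1,\dots,c_{t-1}$.

\begin{lmm}\label{lmm:main}
For every $P$ with $\|P\|\le n$ and every $\varepsilon$, we have $\E\prod_aW_a\le(1+1/n)^n$.
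\end{lmm}
\begin{proof}
Fix a player $a=(t,j)$. Let $\mu$ be the law of the choices 1--3 up to stage $t$. Let $\nu$ have density proportional to $\prod_{a'<a}W_{a'}$ with respect to $\mu$, so that $\nu\le(2n)^n\mu$. It suffices to prove $\E_\nu\phi_a(\xi_a)\le1/n$. Suppose this fails. We will construct provers that contradict Lemma~\ref{lmm:game}(c).

\smallskip\emph{Step 1: isolating a block.}
For $x\in X$, let $(A,B,\pi)$, $p$ and $q$ belong to the leading block of $x$ in group $j$ of stage $t$, and let $h=h_j(x,\cdot)$. For the entries $w$ of this block and for $i<j$, put
$$I_{i,w}=(\nabla_w\phi_{t,i}(\xi_{t,i}))^2,\qquad I_u=\sum_{i<j}\ \sum_{\pi(w)=u}I_{i,w},\qquad I=\sum_uI_u.$$
Put also $O=\sum_\sigma O_{x,\sigma}$. By \eqref{eq:inf}, the sums of $I$ and of $O$ over all $x$ never exceed $n/\eta=n^5N$.

Let $\cF_x$ consist of all choices other than $h,p,q$, and write $\E'=\E_\nu[\,\cdot\mid\cF_x]$. Call $(x,\cF_x)$ \emph{good} if
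$$\E'\phi_a(\xi_a)\ge1/(2n),\qquad\E'I\le n^7,\qquad\E'O\le n^7.$$
For uniform $x$, this has $\nu$-probability at least $1/(2n)-2/n^2\ge1/(4n)$. Fix a good pair until Step 4.

In the density of $\nu$, the function $h$ enters only the factors $W_{t',j}$ with $t'<t$. The pair $(p,q)$ enters only the factors $W_{t,i}$ with $i<j$. So $h$ and $(p,q)$ are independent given $\cF_x$, and $\E'O_{x,\sigma}=\bar O_{x,\sigma}$. In particular $|\Lambda_x|\le n^{41}$.

\smallskip\emph{Step 2: the bias of $p$.}
For $u\in\Sigma$, let $\E_u$ be the $\nu$-expectation given all choices except $p(u)$ and the restriction of $q$ to $\pi^{-1}(u)$. Let $b_u=|\E_u(-1)^{p(u)}|$, which does not depend on $h$. We claim that
\begin{equation}\label{eq:bias}
b_u\le2n^4\,\E_u\sqrt{I_u}\qquad\text{and}\qquad b_u\le2n^6\,\E_uI_u.
\end{equation}
For $c\in\F_2$, let $\Phi_c$ be $\sum_{i<j}\ln W_{t,i}$ with $p(u)=c$, as a function of the bits of $q$ on $\pi^{-1}(u)$. Its values lie in an interval of length $n^2$. Flipping a bit of $q(w)$ changes it by at most $n\sum_{i<j}\sqrt{I_{i,w}}$, because $W_{t,i}\ge1/n$. Hence $|\nabla\Phi_c|^2\le\ell|J|n^2I_u\le n^4I_u$.

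When these bits are uniform, each single player $(t,i)$ sees uniform entries on $\pi^{-1}(u)$, whatever $c$ is. So the uniform mean $\bar\Phi$ of $\Phi_c$ does not depend on $c$. Let $Z_c$ be the uniform mean of $e^{\Phi_c}$. Jensen's inequality gives $Z_{1-c}\ge e^{\bar\Phi}$, and therefore
$$Z_c-Z_{1-c}\le Z_c(\ln Z_c-\bar\Phi).$$
Now $b_u=|Z_0-Z_1|/(Z_0+Z_1)$, and $p(u)=c$ has conditional probability $Z_c/(Z_0+Z_1)$. So Lemma~\ref{lmm:tilt}, for the $c$ with the larger $Z_c$, proves \eqref{eq:bias}. In particular,
\begin{equation}\label{eq:total}
\sum_u\E'b_u\le2n^{13}.
\end{equation}

\smallskip\emph{Step 3: finding a value in $\Lambda_x$.}
Order $\F$. Let $\xi^{<\sigma}$ be the query $\xi$ with the entries of value below $\sigma$ flipped in our block, and define $\xi^{\le\sigma}$ likewise. Put
$$G_\sigma(\xi)=\phi_a(\xi^{<\sigma})-\phi_a(\xi^{\le\sigma}).$$
Then $\sum_\sigma G_\sigma=2\phi_a$. Flipping all entries of value $\sigma$ negates $G_\sigma$, so it has mean zero over those entries. Lemma~\ref{lmm:cube}(b), applied to $G_\sigma/2$ on those entries, gives
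$$G_\sigma=\sum_{\val u=\sigma}g_u,\qquad\sum_{\val u=\sigma}g_u^2\le10,$$
with $g_u$ odd in entry $u$. We evaluate these functions at $\xi_a$, which does not involve the $q$ of our block. Thus $|g_u|$ is fixed by the conditioning in $\E_u$, and
\begin{equation}\label{eq:gu}
|\E_ug_u|=|g_u|\,b_u.
\end{equation}

Let $\bar b_\sigma=\sum_{\val u=\sigma}\E'b_u$. By \eqref{eq:gu} and the independence in Step 1, the function $\E'[G_\sigma\mid h]$ is bounded by $4\bar b_\sigma$ in absolute value and is odd in the bit $h(\sigma)$. Flipping that bit changes the natural logarithm of the conditional probability of $h$ by at most $n^2\sqrt{O_{x,\sigma}}$. So \eqref{eq:pair} gives
$$|\E'G_\sigma|\le4n^2\,\bar b_\sigma\sqrt{\bar O_{x,\sigma}}.$$
By \eqref{eq:total}, the values outside $\Lambda_x$ contribute at most $8/n^2$ to the sum $\sum_\sigma\E'G_\sigma\ge1/n$. Hence some $\sigma\in\Lambda_x$ has $\E'G_\sigma\ge n^{-42}/2$.

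Let $u$ range over the answers of this value. By \eqref{eq:gu}, Cauchy--Schwarz, \eqref{eq:total} and \eqref{eq:bias},
$$\frac{n^{-84}}4\le\Big(\sum_u\E'[|g_u|b_u]\Big)^2\le2n^{13}\sum_u\E'[g_u^2b_u]\le4n^{17}\sum_u\E'[g_u^2\sqrt{I_u}].$$
Apply Cauchy--Schwarz once more, using $\sum_u\E'[g_u^2I]\le10n^7$. With the convention $0/0=0$, we get
\begin{equation}\label{eq:match}
\sum_{\val u=\sigma}\E'\Big[\frac{g_u^2}{10}\cdot\frac{I_u}{I}\Big]\ge\frac{n^{-209}}{25600}\ge n^{-210}.
\end{equation}

\smallskip\emph{Step 4: decoding.}
The quantities $g_u$ and $I_{i,w}$ make sense for every block of group $j$, leading or not, and each depends on one player's query alone. In every such block and for every $\sigma$, player $a$ draws an answer $\hat u_\sigma$ of value $\sigma$, choosing $u$ with probability at least $g_u^2/10$. Each player $(t,i)$ with $i<j$ draws $\hat w_i$, choosing $w$ with probability proportional to $I_{i,w}$, or the first $w$ if these all vanish. Set $v_i(x)=\sigma$ if $\pi(\hat w_i)=\hat u_\sigma$ in the leading block of $x$, and $v_i(x)=*$ if there is no such $\sigma$. Draw $z$ from the lists $\Lambda_x$ as before. All these draws use independent coins.

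By Step 1 and \eqref{eq:match}, for uniform $x$,
$$\sum_{i<j}\Pr\nolimits_\nu[v_i(x)=z(x)]\ge\frac1{4n}\cdot n^{-41}\cdot n^{-210}.$$
So one of the terms is at least $2\gamma$. For that $i$, the function $z$ is close to $v_i$ with $\nu$-probability at least $\gamma$. Its $\mu$-probability is therefore at least $\gamma(2n)^{-n}\ge2\cdot2^{-n^2}$.

\smallskip\emph{Step 5: the contradiction.}
Under $\mu$, given the past and the edges of stage $t$, the tables of $(t,i)$ and $(t,j)$ are uniform and independent. In groups $i$ and $j$ this holds because $p$ and $\langle i+j,q\rangle$ are. In any other group $j'$ it holds because $i+j'$ and $j+j'$ are linearly independent. So $v_i$ is independent of $z$. By Step 4, $v_i$ is heavy with probability at least $2^{-n^2}$, and then it is close to a member of $\cZ_t$.

Fix $z'\in\cZ_t$. Two provers who receive the questions of group $j$ can simulate the two players. They use the edges of the other groups as shared randomness, and draw their tables uniformly. In each block they answer $\hat u_{z'(\pos A)}$ and $\hat w_i$. If $v_i$ is close to $z'$, they win at least $l=\lceil\gamma N\rceil$ of the $s$ copies of $\cG_t$, with the extra condition $\val u=z'(\pos A)$. With this condition $\cG_t$ is a projection game of value at most $\beta$. Removing the covering condition in group $j$ costs a factor $2$. So by Lemma~\ref{lmm:rep} the probability is at most
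$$2\binom sl(4\beta)^{l/4}\le2\big((en/\gamma)(4\beta)^{1/4}\big)^l\le2^{1-l}.$$
Since $N\ge1/\beta$, we have $l\ge n^3$. Summing over $z'$ gives $2^{-n^2}\le2^{2n^2+1-n^3}$, which is false.
\end{proof}

\begin{thr}\label{thr:low}
For all large $n$ there is a sample $S$ of $n$ points, with binary labels and inputs of length $2^{O(\log^5n)}$, such that
$$\KM(S)=O(\sqrt{n\log n}),\qquad\Kf(S)\ge n-O(\sqrt{n\log n}).$$
Moreover, for every $\delta>0$, each partial computable $f$ that is correct on at least $(1/2+\delta)n$ points of $S$ has $\K(f)\ge\delta^2n-O(\sqrt{n\log n})$.
\end{thr}
\begin{proof}
Run the experiment with noise. For $y\in\F_2^n$ let
$$S_y=\{(\langle\tilde\xi_a\rangle,\ y_a+\chi(\tilde\xi_a)):a\text{ a player}\}.$$
Let $\cY$ be the space of vectors of the form $y_{t,i}=y'_i+y''_t+\langle i,\theta_t\rangle$, with $y'_i,y''_t\in\F_2$ and $\theta_t\in J$. Its dimension is
$$d\le|J|+(\ell+1)\lceil n/|J|\rceil=O(\sqrt{n\log n}).$$

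\emph{Deterministic programs.} Fix $y$ and $P$ with $\|P\|\le n$. The program is correct on point $a$ of $S_y$ exactly when $F(\tilde\xi_a)=(-1)^{y_a}$. For a set $\mathcal A$ of players, take $\varepsilon_a=(-1)^{y_a}$ on $\mathcal A$ and $\varepsilon_a=0$ elsewhere. Given the noiseless queries, the events for $a\in\mathcal A$ are independent, with probabilities at most $W_a/(2-1/n)$. By Lemma~\ref{lmm:main},
$$\Pr[P\text{ is correct on all of }\mathcal A]\le e\,(2-1/n)^{-|\mathcal A|}\le6\cdot2^{-|\mathcal A|}.$$
Let $C$ be the number of correct points. Expanding over subsets gives $\E e^{\vartheta C}\le6((1+e^\vartheta)/2)^n$ for $\vartheta\ge0$. So $\Pr[C\ge(1/2+\delta)n]\le6e^{-2\delta^2n}$. By a union bound over $y\in\cY$ and all $P$ with $\|P\|\le n$, each of the following events has probability less than $1/4$:
\begin{itemize}
\item some $P$ and $y$ have $\|P\|\le n-d-6$ and $C=n$;
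\item some $P$ and $y$ have $C\ge n/2+\sqrt{n(\|P\|+d+3)}$.
\end{itemize}

\emph{A randomized program.} Consider the oracle machine that, on an input of stage $t$, rebuilds $\cG_t$ from $n$ and the counters. It lets $\omega$ be the first $r$ bits of its oracle. If $\omega\in\Omega_t$, it outputs the sum of the table entries at the honest answers for $\omega$. Normalizing a query $\xi$ changes this sum by $\chi(\xi)$. For the noiseless query $\xi_{t,i}$, before normalization, the sum is
$$\sum_{x\in X}h_i(x,\hat\omega(x))+\sum_{\text{blocks}}\big(p(u)+\langle j,q(w)\rangle\big)+\Big\langle i,\sum_{\text{blocks}}q(w)\Big\rangle.$$
Here the blocks are those of stage $t$, while $j$ is the group of the block and $u,w$ are its honest answers. The vector of these sums lies in $\cY$.

For each player, at most $2|J|s\le2n^2N$ moves touch an honest entry. So with probability at least $1-2/n-n2^{-n}$ over $\omega$ and the experiment, the machine fits $S_y$ for some $y\in\cY$. Hence, with probability at least $1/2$ over the experiment, it does so for at least half of all $\omega$.

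Choose such an outcome that avoids the two events above. For some $y\in\cY$ the machine fits $S=S_y$ with probability at least $2^{-d-1}$, so $\KM(S)\le d+O(1)$. Avoiding the two events gives the two lower bounds for programs of length at most $n$. Longer programs satisfy them trivially.
\end{proof}

\subsection{Prediction}
Let $S$ have $n$ points. In each of $n$ rounds a pair $(x,y)$ is drawn independently and uniformly from $S$. A predictor sees $x$ and the set $S'$ of earlier pairs, and guesses $y$. The \emph{Bayes predictor} guesses a label $y'$ that maximizes $\M(S'\cup\{(x,y')\})$. The \emph{Occam predictor} runs a shortest program consistent with $S'$, and divergence counts as a mistake.

\begin{cor}\label{cor}
With $n,k,L$ as in Theorem~\ref{thr:up}, the Bayes predictor makes at most $k$ mistakes, and the Occam predictor makes $O(k^2\log^2n+k\log n\log L)$ mistakes in expectation. On the samples of Theorem~\ref{thr:low}, the first makes $O(\sqrt{n\log n})$ mistakes and the second makes $\Omega(n)$ in expectation.
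\end{cor}
\begin{proof}
Each mistake of the Bayes predictor at least halves $\M(S')$, which never falls below $\M(S)$.

The Occam predictor uses programs of length at most $K=\Kf(S)$. After $i\ge1$ draws, the probability that such a program with error rate above $\vartheta$ is still consistent is at most $2^{K+1}e^{-\vartheta i}$. So the next round is a mistake with probability $O((K+1)/i)$. Sum over $i$ and apply Theorem~\ref{thr:up}.

For the samples of Theorem~\ref{thr:low}, Lemma~\ref{lmm:ms} shows that during the first $n/100$ rounds the chosen program has length at most $n/100+o(n)$. By that theorem it is correct on at most $0.61n$ points. So each of these rounds is a mistake with probability at least $0.39$.
\end{proof}

\end{document}
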